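# A short proof that a constant Pareto tail function characterizes the Pareto distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klar's Pareto tail plot rests on the theorem that a certain conditional mean is constant in the threshold exactly for Pareto distributions. We give a short, self-contained proof that uses no characterization theorem and no result of Choquet–Deny or Lau–Rao type. The idea is to subtract from the survival function the largest multiple of a suitable power that lies below it. An average of the normalized remainder is then both constant and arbitrarily small, so the remainder vanishes. The proof needs no density and allows gaps in the support. Its first step also yields the limit of the tail function for every continuous distribution with a regularly varying tail.

**Keywords:** Pareto distribution, characterization, constant regression, integrated Cauchy functional equation, regular variation.

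## 1. Introduction

The Pareto distribution with shape parameter $\alpha>0$ and left endpoint $x_m>0$ has distribution function
$$
F(x;\alpha)=1-(x_m/x)^\alpha,\qquad x\ge x_m .
$$
It has no finite mean when $\alpha\le1$, so the mean excess function cannot serve as a diagnostic for the whole family. For this reason, Klar (2024) introduced the tail function
$$
t(u)=\mathbb E\left[\frac{|X_1-X_2|}{X_1+X_2}\;\Big|\;\min\{X_1,X_2\}\ge u\right], \tag{1}
$$
where $X_1,X_2$ are independent and identically distributed (iid) positive random variables. His main result, Theorem 1 of that paper, says that among absolutely continuous distributions, $t$ is constant precisely for the Pareto laws. It also evaluates the constant.

Klar deduces the characterization from a result announced by Srivastava (1965), according to which the sample minimum is independent of the ratio of the sum to the minimum exactly in the Pareto case. This shows that Pareto laws have constant $t$. For the converse, however, constancy of $t$ gives only a constant regression on the minimum. The passage from there to independence is not carried out in Klar's Appendix A (we refer throughout to the arXiv version).

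A complete proof can be assembled from older work. The ratio in (1) equals $\tanh(|\log X_1-\log X_2|/2)$, a monotone function of a spacing of the logarithms. Constant regression of such functions on the lower order statistic is known to characterize the exponential law; see Ferguson (1967) for the linear case and Rao and Shanbhag (1994) for the general one. The work then lies in the theorem of Lau and Rao (1982), which determines the nonnegative solutions of the integrated Cauchy functional equation
$$
f(x)=\int_{[0,\infty)} f(x+y)\,\mu(dy),\qquad x\ge0.
$$
Ramachandran (1982) gave another analytic proof of that theorem, and Alzaid et al. (1987) gave one based on exchangeability. Rao and Shanbhag (1991) treated an extended Choquet–Deny theorem by an elementary inequality for exchangeable variables. The classical Choquet–Deny theorem for bounded solutions does not apply directly, since the relevant function $x^\alpha(1-F(x))$ is not known in advance to be bounded.

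We show that for the function (1), this theory can be replaced by one inequality and one change of variables. Section 2 states the theorem and explains the idea. Section 3 records a by-product on large thresholds, and Section 4 compares the argument with the earlier route. The complete proofs are in Appendices A and B.

## 2. The characterization of the Pareto distribution

Write $\bar F=1-F$, so that $t(u)$ is defined whenever $\bar F(u)>0$, and put
$$
\widetilde t_\alpha=\int_1^\infty\frac{2v^{-\alpha}}{(1+v)^2}\,dv,\qquad\alpha>0. \tag{2}
$$
By dominated convergence, $\widetilde t_\alpha$ is continuous in $\alpha$, with limits $\widetilde t_0=1$ and $\widetilde t_\infty=0$.

**Theorem 1.** *Let $X_1,X_2$ be iid with a continuous distribution function $F$ whose left endpoint is $x_m>0$. Then $t(u)=t(x_m)$ for all $u\ge x_m$ with $\bar F(u)>0$ if and only if $F=F(\cdot\,;\alpha)$ for some $\alpha>0$. In that case the constant does not depend on $x_m$ and equals*
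$$
\widetilde t_\alpha=\alpha\left(\Psi\Big(\frac{\alpha+1}2\Big)-\Psi\Big(\frac\alpha2\Big)\right)-1, \tag{3}
$$
*where $\Psi$ is the digamma function. For $\alpha\in\mathbb N$, also*
$$
\widetilde t_\alpha=2\alpha\sum_{k=1}^{\alpha-1}\frac{(-1)^{\alpha+1-k}}k+(-1)^{\alpha+1}\,2\alpha\log2-1. \tag{4}
$$

The proof in Appendix A runs as follows. If $t\equiv\widetilde t_\alpha$, then the function
$$
h(x)=x^\alpha\bar F(x)-\inf_{y\ge x_m}y^\alpha\bar F(y)
$$
has the mean value property $h(x)=\mathbb E\,h(xV)$ for an explicit random variable $V>1$. It follows that
$$
I(x)=\mathbb E\int_x^{xV}h(y)\,\frac{dy}y
$$
does not depend on $x$. On the other hand, $0\le I\le2h$ and $\inf h=0$. Hence $I$ vanishes, and so does $h$.

Several ingredients are classical. The reduction of a regression condition to an integral equation, and the normalization of its kernel, are the usual first steps in applications of the Lau–Rao theorem. On the logarithmic scale, $I$ is the integral of $h$ against the tail of the step distribution, a device familiar from renewal theory (Feller, 1971, Ch. XI). Subtracting the infimum is how Liouville's theorem is derived from Harnack's inequality. Our contribution is the observation that the bound $I\le2h$ is immediate here and finishes the proof. We are not aware of an earlier use of this shortcut.

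**Remark 2.**

a) Theorem 1 contains Klar's statement. If one assumes only $F(x_m)=0$, the left endpoint may be some $a>x_m$. Then $t$ is automatically constant on $[x_m,a]$, and the theorem applies with $a$ as the scale parameter.

b) Continuity cannot be dropped. Let $X=2^N$ with $N$ geometric on $\{0,1,\dots\}$. Given $X\ge u$, the variable $X$ is distributed as a constant multiple of $2^N$. Since the ratio in (1) is scale invariant, $t$ is constant.

## 3. The tail function at large thresholds

Theorem 3 of Klar (2024) gives the limit of $t$ for regularly varying tails under two further assumptions: an ultimately decreasing density, and a uniformity condition on the slowly varying factor. The first step of Appendix A makes both unnecessary, as shown in Appendix B.

**Theorem 3.** *Let $F$ be continuous with $F(0)=0$ and $\bar F>0$. Suppose that, for some $\alpha\in[0,\infty]$,*
$$
\lim_{x\to\infty}\bar F(xv)/\bar F(x)=v^{-\alpha}\qquad\text{for all }v>1,
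$$
*where $v^{-\infty}=0$. Then $t(u)\to\widetilde t_\alpha$ as $u\to\infty$.*

**Example 4.** For a log-gamma distribution with tail index $\alpha$, we obtain $t(u)\to\widetilde t_\alpha$. For shifted gamma distributions, $t(u)\to0$. These are the limits suggested by the simulations in Section 4 of Klar (2024). The log-Cauchy distribution has a slowly varying tail, so there $t(u)\to1$.

## 4. Concluding remarks

The route through the Lau–Rao theorem and the present proof both arrive at the integral equation (7) below. At that point, the former invokes the general solution of the integrated Cauchy functional equation. Here that step is replaced by the two displays (10) and (11), which use only Tonelli's theorem and a substitution. There is no iteration of the equation, no martingale or exchangeable sequence, no compactness or transform argument, and no preliminary growth estimate for $h$.

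The saving comes from the tail bound (8), which the kernel belonging to (1) satisfies but a general kernel need not. We therefore do not claim a new proof of the Lau–Rao theorem for arbitrary kernels.

## A. Proof of Theorem 1

**Step 1: a formula for $t$.** This step holds for every continuous $F$ with $F(0)=0$. For $0<x<y$ we have $\frac{y-x}{y+x}=\int_1^{y/x}\frac{2\,dv}{(1+v)^2}$. Hence, by Tonelli's theorem,
$$
A(x):=\int_x^\infty\frac{y-x}{y+x}\,dF(y)=\int_1^\infty\frac{2\bar F(xv)}{(1+v)^2}\,dv . \tag{5}
$$
The last expression shows that $A$ is continuous and nonincreasing. Since ties have probability zero, symmetry allows us to compute (1) on the event $X_1<X_2$. This gives
$$
t(u)=\frac{\int_u^\infty A\,dF}{\int_u^\infty\bar F\,dF}. \tag{6}
$$

If $F=F(\cdot\,;\alpha)$, then $\bar F(xv)=v^{-\alpha}\bar F(x)$ for $x\ge x_m$ and $v\ge1$. Thus $A=\widetilde t_\alpha\bar F$ on $[x_m,\infty)$, and $t\equiv\widetilde t_\alpha$.

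**Step 2: the integral equation.** Conversely, let $t\equiv c$. The ratio in (1) lies in $(0,1)$ almost surely, so $0<c<1$. By (6), $\int_u^\infty(A-c\bar F)\,dF=0$ for every $u\ge x_m$; this is trivial if $\bar F(u)=0$. The continuous function $A-c\bar F$ thus has $F$-integral zero over every interval, and so it vanishes on the support of $F$.

On a bounded gap of the support, $\bar F$ is constant, and the monotone function $A$ equals $c\bar F$ at both ends, hence throughout. To the right of the support, both functions are zero. Therefore
$$
\int_1^\infty\frac{2\bar F(xv)}{(1+v)^2}\,dv=c\,\bar F(x)\qquad\text{for all }x\ge x_m. \tag{7}
$$

**Step 3: solving the equation.** Choose $\alpha>0$ with $\widetilde t_\alpha=c$. By (2),
$$
p(v)=\frac{2v^{-\alpha}}{c\,(1+v)^2},\qquad v>1,
$$
is the density of a random variable $V$. For $v>1$,
$$
0<P(V>v)\le\frac{2v^{-\alpha}}c\int_v^\infty\frac{dw}{(1+w)^2}=(1+v)\,p(v)\le2v\,p(v). \tag{8}
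$$
Let $m=\inf_{x\ge x_m}x^\alpha\bar F(x)$, and put $h(x)=x^\alpha\bar F(x)-m$ for $x\ge x_m$. Then $h$ is continuous and nonnegative, with $\inf h=0$. Multiplying (7) by $x^\alpha/c$ and subtracting $m$ gives
$$
\mathbb E\,h(xV)=h(x),\qquad x\ge x_m. \tag{9}
$$
By Tonelli's theorem, (8) and (9),
$$
I(x):=\mathbb E\int_x^{xV}h(y)\,\frac{dy}y=\int_1^\infty h(xv)\,\frac{P(V>v)}v\,dv\le2\,\mathbb E\,h(xV)=2h(x). \tag{10}
$$
In particular, $I$ is finite. For $x_m\le x<z$, additivity of the integral gives $\int_z^{zV}-\int_x^{xV}=\int_{xV}^{zV}-\int_x^z$. Rescaling the integral over $[xV,zV]$ by $V$, and using Tonelli's theorem and (9) again, we get
$$
I(z)-I(x)=\int_x^z\mathbb E\,h(yV)\,\frac{dy}y-\int_x^zh(y)\,\frac{dy}y=0. \tag{11}
$$
So $I$ is a nonnegative constant, and by (10) it is at most $2\inf h=0$. The integral over $v$ in (10) has a continuous nonnegative integrand, and $P(V>v)>0$. Hence $I(x_m)=0$ forces $h\equiv0$. Thus $\bar F(x)=mx^{-\alpha}$ for $x\ge x_m$, and $\bar F(x_m)=1$ gives $F=F(\cdot\,;\alpha)$.

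**Step 4: the value of the constant.** This routine calculation uses the same integral as Klar (2024). Substituting $y=1/v$ in (2) and integrating by parts,
$$
\widetilde t_\alpha=\int_0^1\frac{2y^\alpha}{(1+y)^2}\,dy=2\alpha\int_0^1\frac{y^{\alpha-1}}{1+y}\,dy-1 .
$$
The expansion $1/(1+y)=\sum_{k\ge0}(y^{2k}-y^{2k+1})$ has nonnegative terms on $(0,1)$, so termwise integration yields
$$
2\int_0^1\frac{y^{\alpha-1}}{1+y}\,dy=\sum_{k\ge0}\left(\frac1{k+\alpha/2}-\frac1{k+(\alpha+1)/2}\right).
$$
Formula (3) now follows from the standard series $\Psi(b)-\Psi(a)=\sum_{k\ge0}\big(\frac1{k+a}-\frac1{k+b}\big)$, valid for $a,b>0$. For $\alpha\in\mathbb N$, integrating the identity
$$
\frac{y^{\alpha-1}}{1+y}=\sum_{k=1}^{\alpha-1}(-1)^{\alpha+1-k}\,y^{k-1}+\frac{(-1)^{\alpha+1}}{1+y}
$$
over $(0,1)$ gives (4). $\qquad\blacksquare$

## B. Proof of Theorem 3

Divide (5) by $\bar F(x)$. Since $0\le\bar F(xv)/\bar F(x)\le1$ for $v\ge1$, dominated convergence shows that $A(x)/\bar F(x)\to\widetilde t_\alpha$ as $x\to\infty$. By (6),
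$$
|t(u)-\widetilde t_\alpha|\le\sup_{x\ge u}\left|\frac{A(x)}{\bar F(x)}-\widetilde t_\alpha\right|\longrightarrow0\qquad(u\to\infty).\qquad\blacksquare
$$
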